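\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newcommand{\dd}{\,\mathrm{d}}

\title{A short proof of boundary controllability and source reconstruction for a viscoelastic string under Lipschitz external traction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A viscoelastic string pulled by a variable external force obeys a wave equation with memory and with a time dependent coefficient. Pandolfi proved that its deformation can be controlled from one end as soon as a wave has had the time to cross the string, by showing that the functions in the associated moment problem form a Riesz sequence. We derive this theorem, critical time included, from one weighted energy identity on a triangle. The identity gives one Riesz inequality, and the exchange of space and time gives the other. Spectral asymptotics, perturbation of bases and compactness are not used. We assume that the traction and the elastic coefficient are positive and Lipschitz and that the memory kernel is locally in $W^{1,2}$, which is less regularity than the original proof uses. The same estimate shows that the control time is sharp and justifies Pandolfi's formula for the reconstruction of a distributed source. An example shows that continuity of the traction alone is not sufficient.
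\end{abstract}

\noindent\textbf{Keywords:} boundary controllability, equations with memory, Riesz sequences, sidewise energy estimates.

\section{Introduction}

The small oscillations of an elastic string are governed by
\[
w_{tt}=P\,\bigl(c(\xi)w_\xi\bigr)_\xi ,
\]
where $c$ describes the material and $P$ is the horizontal traction. When the string is attached to a moving mechanism, $P$ is a known function of time. If moreover the material is viscoelastic, and a source with profile $b(\xi)$ and intensity $\sigma(t)$ acts on it, the equation becomes
\begin{equation}\label{eq:string}
w_{tt}=P(t)(cw_\xi)_\xi+\int_0^t M(t-r)P(r)(cw_\xi)_\xi(\xi,r)\dd r+b(\xi)\sigma(t)
\end{equation}
for $0<\xi<\pi$ and $t>0$. The string starts from rest and its left end is moved by a square integrable control $f$:
\begin{equation}\label{eq:data}
w(\xi,0)=w_t(\xi,0)=0,\qquad w(0,t)=\frac{f(t)}{c(0)P(t)},\qquad w(\pi,t)=0 .
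\end{equation}

Pandolfi~\cite{P} solved two problems for this system. In the \emph{control problem} we have $b=0$, and we look for $f\in L^2(0,T)$ such that $w(\cdot,T)$ equals an assigned $W\in L^2(0,\pi)$. The final velocity is left free. In the \emph{identification problem} we have $f=0$, and $b$ is to be recovered from measurements of $w_\xi(0,t)$. The second problem reduces to the first, and the first reduces to the Riesz property of a certain sequence of functions.

The Riesz property is where the difficulty lies. In~\cite{P} the functions are expanded asymptotically and compared with a sine sequence. They are then shown to be $\omega$-independent by a bootstrap argument, and Bari's theorem is applied.

Our goal is a direct proof, for positive Lipschitz $P$ and $c$ and for $M$ locally in $W^{1,2}$. A finite linear combination of the functions under study is the boundary slope of a solution of the adjoint equation. In travel time coordinates this solution vanishes on both legs of a characteristic right triangle. \emph{The two Riesz inequalities amount to the statement that its normal derivatives on the two legs have comparable $L^2$ norms.} This follows from a single integration over the triangle (Lemma~\ref{lem:triangle}).

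Section~\ref{sec:prelim} contains the assumptions and the definition of the solution. Controllability is proved in Section~\ref{sec:control} and is applied to the identification problem in Section~\ref{sec:source}. The Appendix, which is not needed for these proofs, shows that the theorem fails for some continuous tractions.

\subsection{Further references}

Moment methods were applied to elastic strings with variable tension in~\cite{ABP}, and to viscoelastic strings with constant tension in~\cite{LPS,AB}. The paper~\cite{P} treats the two effects together. We take from it the representation of the solution, the moment problem and the reconstruction procedure, and we reprove what we use. The survey~\cite{Psurvey} shows that most controllability proofs for equations with memory rely on smallness or on compactness of the perturbation. Among the exceptions are Carleman estimates (see also~\cite{LSY}) and, for time invariant strings, arguments based on d'Alembert's formula such as that in~\cite{BI}. The use of controllability for source reconstruction goes back to~\cite{Y}; see~\cite{GL} for abstract viscoelastic systems.

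The tools of our proof are known. The exchange of space and time in one dimension is the method of \emph{sidewise energy estimates}, see~\cite{Z,SZ}. Exponentially weighted sidewise estimates on a characteristic domain, for the equation without memory and with a time independent speed, are in~\cite{EIMO}. This is the closest work in technique. Writing the memory as a lower order term is a form of MacCamy's trick (see~\cite[Section~4]{Psurvey}), and absorbing a Volterra term by a weight which does not increase in time is familiar from the method of Bukhgeim and Klibanov~\cite{BK}. Our contribution is to combine these ideas in one symmetric estimate, which replaces the whole analysis of the sequence in~\cite{P}.

\section{Assumptions and preliminaries}\label{sec:prelim}

All functions are real valued. Except in the Appendix, we assume:
\begin{enumerate}
\item $P$ is strictly positive and locally Lipschitz on $[0,+\infty)$, and $c$ is strictly positive and Lipschitz on $[0,\pi]$;
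\item $M\in W^{1,2}(0,T)$ for every $T>0$.
\end{enumerate}
The symbol $*$ denotes convolution in time over $[0,t]$, and we put
\[
N(t)=1+\int_0^tM(r)\dd r,\qquad \ell=\int_0^\pi\frac{\dd\xi}{\sqrt{c(\xi)}} .
\]
We fix an orthonormal basis $\{\phi_n\}_{n\ge1}$ of $L^2(0,\pi)$ such that
\begin{equation}\label{eq:eig}
(c\phi_n')'=-\lambda_n^2\phi_n,\qquad \phi_n(0)=\phi_n(\pi)=0 .
\end{equation}
The existence of this basis is the only fact from spectral theory that we need.

\begin{Remark}\label{rem:compare}
Two points matter in the comparison with~\cite{P} (we refer to the 2012 preprint), where $c\in C^1$ and $M\in W^{2,2}_{\rm loc}$.

First, the estimate $\lambda_n=n+O(1/n)$ used there presupposes the normalization $\ell=\pi$. We allow any $\ell$.

Second, the list of assumptions in~\cite{P} mentions only continuity of $P$, although $P$ is called smooth in the introduction and is differentiated at least twice in the proof. Proposition~\ref{prop:counter} shows that the theorem is false if continuity is taken literally as the only requirement. Our assumptions cover every traction to which the proof in~\cite{P} applies.
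\end{Remark}

\subsection{Riesz systems}\label{sec:riesz}

A sequence $\{h_n\}$ in a Hilbert space $H$ is a \emph{Riesz sequence} if there are $m_1,m_2>0$ such that
\begin{equation}\label{eq:riesz}
m_1\sum\alpha_n^2\le\Bigl\|\sum\alpha_nh_n\Bigr\|^2\le m_2\sum\alpha_n^2
\end{equation}
for every finite sequence $\alpha=\{\alpha_n\}$. If the upper inequality holds, then $\Psi\alpha=\sum\alpha_nh_n$ extends to a bounded operator from $l^2$ to $H$, whose adjoint is $\Psi^*h=\{\langle h,h_n\rangle\}$. If the lower inequality holds too, then $\Psi^*\Psi\ge m_1I$ is boundedly invertible. In this case, for every $\beta\in l^2$ the moment problem $\Psi^*h=\beta$ has the solution
\begin{equation}\label{eq:minnorm}
h=\Psi(\Psi^*\Psi)^{-1}\beta .
\end{equation}
This solution is orthogonal to $\ker\Psi^*$, so it is the one of minimal norm.

\subsection{Representation of the solution}\label{sec:rep}

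Let $b\in L^2(0,\pi)$ and let $f$, $\sigma$ be locally square integrable. Put $b_n=\langle b,\phi_n\rangle$ and $g(t)=\int_0^t\sigma(r)\dd r$. We integrate~\eqref{eq:string} in time, multiply by $\phi_n$ and integrate by parts in $\xi$. The resulting equation for $w_n(t)=\langle w(\cdot,t),\phi_n\rangle$ is
\begin{equation}\label{eq:wn}
w_n'=-\lambda_n^2\,N*(Pw_n)+G_n,\quad w_n(0)=0,\qquad G_n=\phi_n'(0)\,N*f+b_ng .
\end{equation}
This linear Volterra equation has a unique solution. As in~\cite{P}, the solution of~\eqref{eq:string}--\eqref{eq:data} is by definition $w=\sum w_n(t)\phi_n(\xi)$.

Fix $T>0$, put $Q(t)=P(T-t)$, and let $z_n\in C^1[0,T]$ be the solution of
\begin{equation}\label{eq:zn}
z_n'=-\lambda_n^2\,Q\cdot(N*z_n),\qquad z_n(0)=1 .
\end{equation}
Integration of the derivative of $z_n(T-t)w_n(t)$ over $[0,T]$ gives
\[
w_n(T)=\Bigl[\lambda_n^2(N*z_n)*(Pw_n)-\lambda_n^2\,z_n*N*(Pw_n)+z_n*G_n\Bigr](T).
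\]
The first two terms cancel. Hence, with the notation
\[
\psi_n=\phi_n'(0)\,N*z_n ,
\]
we have
\begin{equation}\label{eq:rep}
w_n(T)=\int_0^Tf(T-t)\psi_n(t)\dd t+b_n\,(z_n*g)(T).
\end{equation}
Note that $z_n$ and $\psi_n$ depend on $T$.

\section{The control problem}\label{sec:control}

In this section $b=0$. The main result is the following.

\begin{Theorem}\label{thm:control}
Let Assumptions 1 and 2 hold and let $T>0$. The map $f\mapsto w(\cdot,T)$ is bounded from $L^2(0,T)$ to $L^2(0,\pi)$. It is surjective if and only if
\begin{equation}\label{eq:time}
\int_0^T\sqrt{P(t)}\dd t\ \ge\ \ell .
\end{equation}
In this case the control of minimal norm such that $w(\cdot,T)=W$ depends linearly and continuously on $W$.
\end{Theorem}

In~\cite{P} the condition on the time is $T\ge T_0$, where $\int_0^{T_0}\sqrt{P(T-t)}\dd t=\pi$. This is~\eqref{eq:time} with $\ell=\pi$. If $\inf P>0$, then~\eqref{eq:time} holds for all large $T$.

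\subsection{Reduction to a moment problem}

Let $\Psi$ be the operator of Section~\ref{sec:riesz} for the sequence $\{\psi_n\}$ in $L^2(0,T)$. We shall prove:

\begin{Theorem}\label{thm:riesz}
Let Assumptions 1 and 2 hold.
\begin{enumerate}
\item[(a)] For every $T>0$ the sequence $\{\psi_n\}$ satisfies the upper inequality in~\eqref{eq:riesz}. The same $m_2$ can be used for all $T$ in a bounded interval.
\item[(b)] If~\eqref{eq:time} holds, then $\{\psi_n\}$ is a Riesz sequence in $L^2(0,T)$.
\item[(c)] If~\eqref{eq:time} does not hold, then $\ker\Psi\neq\{0\}$.
\end{enumerate}
\end{Theorem}

This implies Theorem~\ref{thm:control}. Indeed, by~\eqref{eq:rep} the sequence of the Fourier coefficients of $w(\cdot,T)$ is $\Psi^*h$, where $h(t)=f(T-t)$. So (a) gives the convergence of the series for $w(\cdot,T)$ in $L^2(0,\pi)$ and the boundedness of the control map. In case~(b) the control of minimal norm is given by~\eqref{eq:minnorm} with $\beta_n=\langle W,\phi_n\rangle$. In case~(c) the range of $\Psi^*$ is not even dense.

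\subsubsection{Transformations}

We fix $K>0$ and let $0<T\le K$. The constants $C$ and $\gamma$ below depend only on $c$, $P$, $M$ and $K$.

We extend $c$ to an even $2\pi$-periodic function and each $\phi_n$ to an odd $2\pi$-periodic function. Then $c$ is Lipschitz on $\mathbb R$. Since $\phi_n$ vanishes at $0$ and $\pi$, both $\phi_n$ and $c\phi_n'$ are continuous, and the equation in~\eqref{eq:eig} holds on all of $\mathbb R$. In particular $\phi_n'$ is Lipschitz.

Given a finite sequence $\{\alpha_n\}$, we define for $\xi\ge0$ and $0\le t\le T$
\[
v(\xi,t)=\sum\alpha_n\phi_n(\xi)z_n(t),\qquad u=N*v .
\]
The first derivatives of $u$ are Lipschitz. From $N(0)=1$, $N'=M$, \eqref{eq:eig} and~\eqref{eq:zn} we get
\begin{equation}\label{eq:uv}
u_t=v+M*v,\qquad v_t=Q\,(cu_\xi)_\xi ,
\end{equation}
and
\begin{equation}\label{eq:traces}
\begin{aligned}
u(\xi,0)&=0,&\qquad u_t(\xi,0)&=\sum\alpha_n\phi_n(\xi),\\
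u(0,t)&=0,& u_\xi(0,t)&=\sum\alpha_n\psi_n(t).
\end{aligned}
\end{equation}
Differentiation of the first equation in~\eqref{eq:uv} gives
\begin{equation}\label{eq:wave}
u_{tt}=Q\,(cu_\xi)_\xi+R,\qquad R=M(0)v+M'*v .
\end{equation}
The same equation in~\eqref{eq:uv} shows that $v^2\le2u_t^2+C\int_0^tv^2\dd r$ at every fixed $\xi$. By Gronwall's inequality, $\int_0^tv^2\dd r\le C\int_0^tu_t^2\dd r$. Since $M'\in L^2(0,K)$, it follows that
\begin{equation}\label{eq:R}
R^2\le C\Bigl(u_t^2+\int_0^tu_t(\xi,r)^2\dd r\Bigr).
\end{equation}

Now we pass to the travel time coordinates
\[
x(\xi)=\int_0^\xi\frac{\dd r}{\sqrt{c(r)}},\qquad s(t)=\int_0^t\sqrt{Q(r)}\dd r,\qquad U(x,s)=u(\xi,t).
\]
Here $x\ge0$ and $0\le s\le S$, where $S=\int_0^T\sqrt{P(t)}\dd t$. The change of variables is bi-Lipschitz, and the derivatives $U_x=\sqrt c\,u_\xi$ and $U_s=u_t/\sqrt Q$ are Lipschitz. Almost everywhere we have
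\[
U_{xx}=(cu_\xi)_\xi-\frac{c'}2u_\xi,\qquad U_{ss}=\frac{u_{tt}}Q-\frac{Q'}{2Q^2}u_t .
\]
By~\eqref{eq:wave},
\[
U_{xx}-U_{ss}=-\frac{c'}2u_\xi+\frac{Q'}{2Q^2}u_t-\frac RQ .
\]
So~\eqref{eq:R} gives, almost everywhere,
\begin{equation}\label{eq:ineq}
(U_{xx}-U_{ss})^2\le\gamma\Bigl(|\nabla U(x,s)|^2+\int_0^s|\nabla U(x,r)|^2\dd r\Bigr).
\end{equation}

\subsection{An estimate on a triangle}

\begin{Lemma}\label{lem:triangle}
Let $\Delta=\{(x,s):x\ge0,\ s\ge0,\ x+s\le S\}$. Let $U\in C^1(\Delta)$ have Lipschitz gradient, vanish for $x=0$ and for $s=0$, and satisfy~\eqref{eq:ineq} almost everywhere in $\Delta$. Put $k=1+2\gamma(1+S)$. Then each of the integrals
\[
\int_0^SU_s(x,0)^2\dd x,\qquad\int_0^SU_x(0,s)^2\dd s
\]
is at most $3e^{kS}$ times the other.
\end{Lemma}

\begin{proof}
Put $F=U_{xx}-U_{ss}$, and let $\omega$ be either $e^{-kx}$ or $e^{-ks}$. If $(x,s)\in\Delta$ and $0\le r\le s$, then $(x,r)\in\Delta$ and $\omega(x,s)\le\omega(x,r)$. So~\eqref{eq:ineq} gives, for both weights,
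\begin{equation}\label{eq:weighted}
\iint_\Delta\omega F^2\le\gamma(1+S)\iint_\Delta\omega|\nabla U|^2=\frac{k-1}2\iint_\Delta\omega|\nabla U|^2 .
\end{equation}
We make no further use of~\eqref{eq:ineq}. The pair of inequalities~\eqref{eq:weighted} and the remaining hypotheses are unchanged when $x$ and $s$ are exchanged. Hence it is sufficient to bound the first integral by the second.

Let $\omega=e^{-kx}$, $p=U_x+U_s$ and $q=U_x-U_s$. Then $p_x-p_s=q_x+q_s=F$, so that
\begin{equation}\label{eq:identity}
\begin{aligned}
(\partial_x-\partial_s)(2\omega p^2)+(\partial_x+\partial_s)(\omega q^2)
&=\omega\bigl[-k(2p^2+q^2)+4pF+2qF\bigr]\\
&\le\omega\bigl[-(k-1)(2p^2+q^2)+3F^2\bigr].
\end{aligned}
\end{equation}
Since $2p^2+q^2\ge2|\nabla U|^2$, inequality~\eqref{eq:weighted} shows that the integral of the last expression over $\Delta$ is at most $0$.

It remains to integrate the left side. For a Lipschitz function $h$ we have
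\[
\iint_\Delta h_x=D(h)-\int_0^Sh(0,s)\dd s,\qquad
\iint_\Delta h_s=D(h)-\int_0^Sh(x,0)\dd x,
\]
where $D(h)=\int_0^Sh(x,S-x)\dd x$. As $U$ vanishes on the legs of $\Delta$, we have $p^2=q^2=U_s^2$ for $s=0$ and $p^2=q^2=U_x^2$ for $x=0$. Put
\[
I=\int_0^Se^{-kx}U_s(x,0)^2\dd x,\qquad J=\int_0^SU_x(0,s)^2\dd s .
\]
Then the integral of~\eqref{eq:identity} reads
\[
2(I-J)+\bigl(2D(\omega q^2)-I-J\bigr)\le0 .
\]
Since $D(\omega q^2)\ge0$, we get $I\le3J$. The result follows from $e^{-kx}\ge e^{-kS}$.
\end{proof}

\subsubsection{The proof of Theorem~\ref{thm:riesz}}

Define $X>0$ by $x(X)=S$. Since $x(\pi)=\ell$, condition~\eqref{eq:time} is equivalent to $X\ge\pi$. Both $S$ and $X$ remain bounded for $T\le K$. By~\eqref{eq:traces}, Lemma~\ref{lem:triangle} applies to our function $U$, and its two integrals are
\[
\frac1{Q(0)}\int_0^X\Bigl(\sum\alpha_n\phi_n\Bigr)^2\frac{\dd\xi}{\sqrt c},\qquad
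c(0)\int_0^T\Bigl(\sum\alpha_n\psi_n\Bigr)^2\sqrt Q\dd t .
\]
Therefore
\begin{equation}\label{eq:twosided}
\frac1C\Bigl\|\sum\alpha_n\phi_n\Bigr\|_{L^2(0,X)}^2
\le\Bigl\|\sum\alpha_n\psi_n\Bigr\|_{L^2(0,T)}^2
\le C\Bigl\|\sum\alpha_n\phi_n\Bigr\|_{L^2(0,X)}^2 .
\end{equation}
The extended functions $\phi_n$ are orthonormal on each interval $(j\pi,(j+1)\pi)$. So the right side is at most $C\lceil X/\pi\rceil\sum\alpha_n^2$, which proves~(a). If $X\ge\pi$, the left side is at least $C^{-1}\sum\alpha_n^2$, which proves~(b). If $X<\pi$, we extend~\eqref{eq:twosided} to $\alpha\in l^2$ by continuity and take for $\alpha$ the Fourier coefficients of the characteristic function of $(X,\pi)$. Then $\alpha\ne0$ and $\Psi\alpha=0$, which proves~(c).

Theorems~\ref{thm:riesz} and~\ref{thm:control} are now proved.\qed

\section{Source reconstruction}\label{sec:source}

We check that the reconstruction procedure of~\cite{P} works under our assumptions. Let $f=0$ and $b\in L^2(0,\pi)$. As in that paper, the output $\eta(t)=w_\xi(0,t)$ is defined by the series
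\[
\eta(t)=\sum_{n\ge1}\phi_n'(0)w_n(t).
\]

\begin{Corollary}\label{cor:source}
Let Assumptions 1 and 2 hold. For every locally square integrable $\sigma$, the series for $\eta$ converges uniformly on bounded intervals and $\eta$ is continuous.

Let $T$ satisfy~\eqref{eq:time}, and let $f_j$ be a control given by Theorem~\ref{thm:control} for the target $\phi_j$. If $\eta_j$ is the output produced by the signal $\sigma_j=f_j+M*f_j$, which does not depend on $b$, then
\[
b=\sum_{j\ge1}\eta_j(T)\,\phi_j\quad\text{in }L^2(0,\pi).
\]
\end{Corollary}

\begin{proof}
The Volterra equation $\sigma=h+M*h$ has a unique locally square integrable solution $h$, and then $g=N*h$. Let $w^h$ be the solution of the control problem with boundary control $h$ and no source, and let $w_n^h$ be its Fourier coefficients. Equation~\eqref{eq:wn} shows that $\phi_n'(0)w_n$ and $b_nw_n^h$ solve the same problem, so they are equal. By Theorem~\ref{thm:riesz}(a), for $0\le t\le K$,
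\[
\sum_{n>m}|b_nw_n^h(t)|\le C\|h\|_{L^2(0,K)}\Bigl(\sum_{n>m}b_n^2\Bigr)^{1/2}.
\]
So the series for $\eta$, whose terms are continuous, converges uniformly on $[0,K]$, and $\eta(t)=\langle b,w^h(\cdot,t)\rangle$. The choice $h=f_j$ gives $\eta_j(T)=b_j$.
\end{proof}

\section{Appendix: Continuity of the traction is not sufficient}

Here we prove the assertion made in Remark~\ref{rem:compare}. Note that the definitions and formulas of Section~\ref{sec:rep} are valid when $P$ is only continuous and positive. The oscillating coefficient used below is that of Colombini, De Giorgi and Spagnolo~\cite{CDS}. Castro and Zuazua~\cite{CZ} used a construction of this kind to disprove observability for rough space dependent coefficients.

\begin{Proposition}\label{prop:counter}
Let $c=1$, $M=0$, $b=0$ and $T>0$. There is a continuous traction $P$, depending on $T$, with $1/2\le P\le3/2$, such that $\{\psi_n\}$ is not a Riesz sequence in $L^2(0,T)$ and some $W\in L^2(0,\pi)$ cannot be reached at time $T$.
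\end{Proposition}

If $T\ge\sqrt2\,\pi$, such a traction satisfies~\eqref{eq:time}.

\begin{proof}
We have $\psi_n=\sqrt{2/\pi}\,Y_n^Q$, where $Y_n^Q$ solves
\[
Y''+n^2QY=0,\qquad Y(0)=0,\quad Y'(0)=n .
\]
Let $\mathcal Q$ be the set of the positive Lipschitz functions on $[0,T]$ which are equal to $1$ near $t=0$. We first show that a small change of $Q\in\mathcal Q$ makes one of these solutions small. For $0<\epsilon<1/3$ put
\[
\theta(\tau)=\sin\tau\,\exp\Bigl(-\epsilon\int_\pi^\tau\sin^2r\dd r\Bigr),\qquad
\rho(\tau)=1+2\epsilon\sin2\tau-\epsilon^2\sin^4\tau .
\]
Differentiation gives $\theta''+\rho\theta=0$. Moreover $|\rho-1|\le3\epsilon$, and $\rho=1$ at the multiples of $\pi$.

Let the integer $m\ge2$ be so large that $\pi/m<T$ and $Q=1$ on $[0,\pi/m]$, and put $n=m^2$. Define $\tilde Q(t)=\rho(nt)$ on $[\pi/n,\pi/m]$ and $\tilde Q=Q$ elsewhere. Then $\tilde Q\in\mathcal Q$ and $\|\tilde Q-Q\|_\infty\le3\epsilon$. The function $Y=Y_n^{\tilde Q}$ equals $\sin nt$ on $[0,\pi/n]$ and $\theta(nt)$ on $[\pi/n,\pi/m]$, so $|Y|\le1$ on $[0,\pi/m]$. On $[\pi/m,T]$ the energy $E=n^{-2}(Y')^2+QY^2$ satisfies
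\[
E(\pi/m)=e^{-\epsilon\pi(m-1)},\qquad E'=Q'Y^2\le\frac{|Q'|}QE .
\]
Hence, with a constant $C_Q$ independent of $m$,
\[
\|Y\|_{L^2(0,T)}^2\le\frac\pi m+C_Q\,e^{-\epsilon\pi(m-1)},
\]
and the right side tends to $0$ as $m\to+\infty$.

Starting from $Q_0=1$, we now construct $Q_j\in\mathcal Q$ and $n_1<n_2<\dots$ such that
\[
\|Q_j-Q_{j-1}\|_\infty\le2^{-j-1},\qquad\|Y_{n_i}^{Q_j}\|_{L^2(0,T)}<4^{-i}\quad(1\le i\le j).
\]
At step $j$ we first choose $\epsilon\le2^{-j-1}/3$ so small that the strict inequalities for $i<j$ survive every change of $Q_{j-1}$ of size at most $3\epsilon$. This is possible because, for fixed $n$, the solution $Y_n^Q$ depends continuously on $Q\in C[0,T]$. Then we choose $m$ large.

The uniform limit $Q$ of $\{Q_j\}$ is continuous, with $1/2\le Q\le3/2$ and $Q(0)=1$. Put $P(t)=Q(T-t)$ for $t\le T$ and $P(t)=1$ for $t>T$. Then $\|\psi_{n_i}\|_{L^2(0,T)}\le4^{-i}$ for every $i$, so the lower inequality in~\eqref{eq:riesz} fails. By~\eqref{eq:rep}, every control satisfies $|w_{n_i}(T)|\le4^{-i}\|f\|_{L^2(0,T)}$. So the target $W=\sum_i2^{-i}\phi_{n_i}$ cannot be reached.
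\end{proof}

\begin{thebibliography}{99}

\bibitem{AB} S.~A. Avdonin and B.~P. Belinskiy, On controllability of a non-homogeneous elastic string with memory, arXiv:1110.6070.

\bibitem{ABP} S.~A. Avdonin, B.~P. Belinskiy and L. Pandolfi, Controllability of a nonhomogeneous string and ring under time dependent tension, \emph{Math. Model. Nat. Phenom.} 5 (2010), no.~4, 4--31.

\bibitem{BI} V. Barbu and M. Iannelli, Controllability of the heat equation with memory, \emph{Differential Integral Equations} 13 (2000), 1393--1412.

\bibitem{BK} A.~L. Bukhgeim and M.~V. Klibanov, Global uniqueness of a class of multidimensional inverse problems, \emph{Soviet Math. Dokl.} 24 (1981), 244--247.

\bibitem{CZ} C. Castro and E. Zuazua, Concentration and lack of observability of waves in highly heterogeneous media, \emph{Arch. Ration. Mech. Anal.} 164 (2002), 39--72.

\bibitem{CDS} F. Colombini, E. De Giorgi and S. Spagnolo, Sur les \'equations hyperboliques avec des coefficients qui ne d\'ependent que du temps, \emph{Ann. Scuola Norm. Sup. Pisa Cl. Sci.} (4) 6 (1979), 511--559.

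\bibitem{EIMO} S. Ervedoza, A. Imba, A. Mercado and A. Osses, Carleman estimates for the 1d wave equation with BV speeds and applications to inverse problems, arXiv:2612.38094.

\bibitem{GL} W. Green and S. Liu, Source reconstruction and stability via boundary control of abstract viscoelastic systems, arXiv:2004.10842.

\bibitem{LPS} P. Loreti, L. Pandolfi and D. Sforza, Boundary controllability and observability of a viscoelastic string, \emph{SIAM J. Control Optim.} 50 (2012), 820--844.

\bibitem{LSY} P. Loreti, D. Sforza and M. Yamamoto, Carleman estimate and application to an inverse source problem for a viscoelasticity model in anisotropic case, arXiv:1701.03052.

\bibitem{P} L. Pandolfi, Boundary controllability and source reconstruction in a viscoelastic string under external traction, \emph{J. Math. Anal. Appl.} 407 (2013), 464--479; preprint arXiv:1206.3034 (2012).

\bibitem{Psurvey} L. Pandolfi, Linear systems with persistent memory: an overview of the bibliography on controllability, arXiv:1804.01865.

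\bibitem{SZ} Y. Sara\c{c} and E. Zuazua, Sidewise control of 1-d waves, arXiv:2101.00473.

\bibitem{Y} M. Yamamoto, Stability, reconstruction formula and regularization for an inverse source hyperbolic problem by a control method, \emph{Inverse Problems} 11 (1995), 481--496.

\bibitem{Z} E. Zuazua, Exact controllability for semilinear wave equations in one space dimension, \emph{Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire} 10 (1993), 109--129.

\end{thebibliography}
\end{document}
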